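\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{On the Privacy Cost of Data-Dependent Proposals in Penalty MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Y16} proved that the penalty algorithm is differentially private when its proposal ignores the data, and suggested that a proposal as private as the Gaussian mechanism would at most double the privacy parameters. We show that this is false and determine the true cost. Suppose that the proposal has zero-concentrated privacy $\mu^2/2$, that one record changes the log-likelihood ratio of a proposed move by at most $\mu\le1$, and that the initial density is public and at most $e^W$ times the posterior. Write $L=\log(1/\delta)$. For a fixed noise variance, releasing the states and proposals of $k\ge L^2$ iterations costs $\epsilon=O(\mu\sqrt{kL}+\mu L\sqrt W)$, as long as this quantity is $O(L)$. Neither a bound on the Hastings ratio nor a mixing assumption is needed. For small $\delta\le\mu^2$, we prove a matching lower bound for every reversible acceptance rule that accepts each move at least a constant fraction as often as Metropolis-Hastings. Finally, in a Bernoulli model with $n$ records and steps of order $n^{-\alpha}$, $\alpha<1/2$, we construct a private proposal with which the penalty algorithm converges in $O(n^\alpha)$ iterations on balanced data. With this proposal, no reversible acceptance rule whose path is private with bounded $\epsilon$ and small $\delta$ converges from the prior in polynomial time.
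\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) algorithm that runs on confidential data can disclose something about those data with every move. Differential privacy \citep{DMNS06,DR14} measures the disclosure by comparing runs on \emph{neighbouring} data sets, which are data sets that differ in one record.

\begin{defn}
\textbf{Differential privacy:} Let $P_y$ be the law of the output of a randomised algorithm on the data set $y$. The algorithm is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if
\[
P_y(E)\le e^{\epsilon}P_{\tilde y}(E)+\delta
\]
for all neighbours $y,\tilde y$ and all events $E$.
\end{defn}

\citet{Y16} observed that the penalty algorithm of \citet{CD99} suits this definition. The algorithm adds Gaussian noise to the log-acceptance ratio of the Metropolis-Hastings (MH) algorithm and still leaves the posterior invariant. He showed that, if one of $n$ records changes that log-ratio by at most $cn^{-\alpha}$, then
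\begin{equation}\label{eq:kn}
k(n)=\lfloor k_0n^{2\alpha}/\log n\rfloor
\end{equation}
iterations are private with $\epsilon=O(1)$ and $\delta=O(n^{-\beta})$. Here $k_0,\beta>0$ are free constants, and the range recommended for good convergence is $\alpha\le1/2$.

\subsection{Relevance of data-dependent proposals}

That theorem requires a proposal distribution that does not depend on the data. This excludes proposals built from gradients, point estimates or approximations of the posterior. Section 3.2.1 of \citet{Y16} argues informally that the restriction is harmless: if a draw from the proposal is as private as the Gaussian mechanism used in the acceptance test, then $\epsilon$ and $\delta$ should at most double. Any private proposal could then be turned into an exact private sampler.

The difficulty is the Hastings ratio. It contains the density of the \emph{reverse} move, from the proposed point back to the current one. Privacy of the proposal controls its density well at points that it is likely to produce, and the current point need not be one of them.

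\subsection{Contribution}

We determine how far the theorem extends to data-dependent proposals. Let $\mu$ measure both the privacy of one proposal and the sensitivity of one log-likelihood ratio. Let the initial law be at most $e^W$ times the posterior, and put
\begin{equation}\label{eq:star}
L=\log(1/\delta),\qquad \epsilon_*=\mu\sqrt{kL}+\mu L\sqrt W .
\end{equation}
The first term is the usual cost of composing $k$ mechanisms. The second is new. Our results are as follows.
\begin{itemize}
\item If the noisy ratio is kept secret, $k$ iterations of the penalty algorithm cost $\epsilon=O(\epsilon_*)$, provided that $k\ge L^2$ and $\epsilon_*=O(L)$ (Theorem \ref{thm:upper}).
\item In the same range, and for small $\delta\le\mu^2$, there is an example in which every reversible acceptance rule within a constant factor of the MH rule costs $\Omega(\epsilon_*)$ (Theorem \ref{thm:lower}). A cost of order $\mu\sqrt W$ remains for arbitrary invariant kernels that dominate a constant fraction of the MH moves (Proposition \ref{prop:kernels}).
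\item The suggested doubling fails for every $\alpha\le1/2$ in a Bernoulli model started from its uniform prior. For a suitable private proposal, $k(n)$ iterations cost $\epsilon=\Theta(\log n)$ when $\alpha=1/2$ and $\epsilon=\Omega(n^{1/2-\alpha})$ when $\alpha<1/2$. In the second case no reversible acceptance rule gives both a private path and convergence in polynomial time (Theorem \ref{thm:bern}).
\end{itemize}
The theorem of \citet{Y16} for data-independent proposals is unaffected.

The private acceptance tests of \citet{YE19}, \citet{HJDH19} and \citet{ZZ23} protect the likelihood part of the acceptance ratio. The closest work to ours is that of \citet{RKH21}. They point out that evaluating a data-dependent Hastings ratio may cost privacy, and they avoid this cost for Hamiltonian Monte Carlo with a noisy leapfrog proposal whose Hastings ratio is one. Theorem \ref{thm:upper} needs no such structure. Other guarantees for gradient-based samplers either omit the acceptance test \citep{WFS15,BJRD25} or use convergence to a private target to protect a final output \citep{LMWRB24,BJRD25}. We keep the test and release the whole path.

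Our upper bound reads the stationary chain backwards in time, so that accepted reverse moves become forward moves. This device comes from the forward-backward martingale method of \citet{LZ88}, used for reversible chains by \citet{NPSS06}.

\subsection{Outline}

Section \ref{sec:alg} describes the algorithm and the acceptance rules with which we compare it. Section \ref{sec:dp} contains the privacy bounds and the Bernoulli example. Section \ref{sec:concl} discusses what remains open.

\section{The penalty algorithm with a data-dependent proposal}\label{sec:alg}

For data $y=(y_1,\dots,y_n)$, the posterior density on $\Theta$ is $\pi_y(\theta)\propto\eta(\theta)\prod_ip(y_i|\theta)$, and the proposal density is $q_y(\theta'|\theta)$. All densities refer to one $\sigma$-finite measure, such as Lebesgue or counting measure. We take $\pi_y>0$ and suppose that the set of pairs at which $q_y$ vanishes does not depend on $y$. The log-acceptance ratio is
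\[
\lambda_y(\theta,\theta')=d_y(\theta,\theta')+\log\frac{\eta(\theta')}{\eta(\theta)}+\log\frac{q_y(\theta|\theta')}{q_y(\theta'|\theta)},
\qquad d_y(\theta,\theta')=\sum_{i=1}^n\log\frac{p(y_i|\theta')}{p(y_i|\theta)}.
\]
Fix $\sigma>0$. Iteration $t$ of the penalty algorithm has three steps.
\begin{enumerate}
\item Draw $\theta'_t\sim q_y(\cdot|\theta_{t-1})$.
\item Draw $\hat\lambda_t\sim\N(\lambda_y(\theta_{t-1},\theta'_t),\sigma^2)$.
\item With probability $\min\{1,\exp(\hat\lambda_t-\sigma^2/2)\}$, set $B_t=1$ and $\theta_t=\theta'_t$. Otherwise set $B_t=0$ and $\theta_t=\theta_{t-1}$.
\end{enumerate}

\subsection{Statistical properties}

A proposal with log-ratio $\lambda$ is accepted with probability
\[
A(\lambda)=\E\min\{1,e^X\},\qquad X\sim\N(\lambda-\sigma^2/2,\sigma^2),
\]
where $A(-\infty)=0$. For real $\lambda$,
\begin{equation}\label{eq:A}
0<A'(\lambda)\le A(\lambda)<1,\qquad A(\lambda)=e^\lambda A(-\lambda).
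\end{equation}
The inequalities follow from $A'(\lambda)=\E[e^X;X<0]$. The identity is due to \citet{CD99}; see also \citet{NFW12}. It makes the chain reversible with respect to $\pi_y$.

Our lower bounds cover other ways of accepting the same proposals. An \emph{acceptance rule} is a family of functions $a_y:\Theta^2\to[0,1]$ such that $\pi_y(\theta)q_y(\theta'|\theta)a_y(\theta,\theta')$ is symmetric in $\theta$ and $\theta'$. Its dependence on $y$ is unrestricted. The symmetry gives
\begin{equation}\label{eq:cap}
a_y\le\min\{1,e^{\lambda_y}\}.
\end{equation}
We call the rule \emph{$\kappa$-efficient} if $a_y\ge\kappa\min\{1,e^{\lambda_y}\}$. This is the comparison by which \citet{Y16} transfers ergodicity from MH to the penalty algorithm. By \eqref{eq:A}, the penalty rule is $A(0)$-efficient.

\section{Differential privacy with a data-dependent proposal}\label{sec:dp}

\subsection{The algorithm in the privacy context}\label{sec:view}

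An analyst without the data cannot evaluate the Hastings ratio, so the data owner must carry out the test. The \emph{view of the adversary} after $k$ iterations is
\[
\theta_0,\qquad(\theta'_t,B_t,\theta_t),\quad1\le t\le k .
\]
The noisy ratios are left out for a reason. Let $y\in\{0,1\}^n$ and $S=\sum_iy_i$, let the likelihood be constant in $\theta$, and take
\begin{equation}\label{eq:ex}
\pi_y=\N(0,1),\qquad q_y(\cdot|\theta)=\N(-\mu S,1).
\end{equation}
This proposal is a Gaussian mechanism, and $\lambda_y=\mu S(\theta'-\theta)$. One record shifts $\lambda_y$ by $\mu|\theta'-\theta|$, which is about $\mu^2S$ for large $S$. A single noisy ratio therefore reveals that record once $S$ is large enough, even in stationarity. Our lower bounds apply all the more to implementations that publish the noisy ratios.

To express that a proposal is as private as a Gaussian mechanism, we use zero-concentrated differential privacy. A mechanism with output densities $f_y$ is \emph{$\rho$-zCDP} if
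\[
\int f_y^\gamma f_{\tilde y}^{1-\gamma}\le e^{\gamma(\gamma-1)\rho}
\]
for all neighbours and all $\gamma>1$. We use the following facts from \citet{BS16}. A Gaussian mechanism whose $\ell_2$ sensitivity is at most $\mu$ times its standard deviation is $\mu^2/2$-zCDP, and so is every $(\mu,0)$-DP mechanism. Post-processing preserves zCDP, and the parameters $\rho$ add under adaptive composition.

Iterating the definition of $(\epsilon,\delta)$-DP shows that data sets differing in $j$ records satisfy
\begin{equation}\label{eq:group}
P_y(E)\le e^{j\epsilon}\bigl(P_{\tilde y}(E)+j\delta\bigr).
\end{equation}
The standard bounds on Mills' ratio give two properties of the normal distribution function $\Phi$:
\begin{equation}\label{eq:mills}
-\frac{d}{dz}\log\Phi(-z)\ge z\quad(z\ge0),\qquad\Phi(-z)\ge e^{-z^2}\quad(z\ge2).
\end{equation}

\subsection{The main result}

Let $0<\mu\le1$ and $W\ge0$.

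\begin{asmp}\label{as:q}
For every $\theta$, the mechanism $y\mapsto q_y(\cdot|\theta)$ is $\mu^2/2$-zCDP.
\end{asmp}

\begin{asmp}\label{as:d}
For every $\theta$ and all neighbours $y,\tilde y$, the difference $\Delta=d_y-d_{\tilde y}$ satisfies
\[
\int q_y(\theta'|\theta)\exp\left(\frac{\Delta(\theta,\theta')^2}{8\mu^2}\right)d\theta'\le2 .
\]
\end{asmp}

\begin{asmp}\label{as:w}
The initial value is drawn from a law $\nu_y$ by an $(\epsilon_0,\delta_0)$-DP mechanism, and $\nu_y(E)\le e^W\pi_y(E)+\delta_0$ for all $y$ and $E$.
\end{asmp}

Assumption \ref{as:d} holds if $|\Delta|\le\mu$ for every move that can be proposed, which is the sensitivity condition of \citet{Y16}. A public initial law with $\nu\le e^W\pi_y$ for all $y$ satisfies Assumption \ref{as:w} with $\epsilon_0=\delta_0=0$. Recall $L$ and $\epsilon_*$ from \eqref{eq:star}.

\begin{thm}\label{thm:upper}
Fix $\sigma>0$ and $K\ge1$. Suppose that Assumptions \ref{as:q}--\ref{as:w} hold, that $L\ge1$ and $k\ge L^2$, and that $\epsilon_*\le KL$. Then the view of $k$ iterations of the penalty algorithm is
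\[
(\epsilon_0+C\epsilon_*,\ 2\delta_0+\delta)\text{-DP},
\]
where $C$ depends only on $\sigma$ and $K$.
\end{thm}

\begin{thm}\label{thm:lower}
Fix $\kappa\in(0,1]$ and $K\ge1$. There are $c_1,\delta_1>0$, depending only on $\kappa$ and $K$, for which the following holds. Suppose that
\[
\delta\le\min\{\mu^2,\delta_1\},\qquad k\ge L^2,\qquad\epsilon_*\le KL,\qquad n\ge1/(c_1\mu).
\]
In example \eqref{eq:ex}, draw $\theta_0$ from $\N(0,1)$ conditioned on $\theta_0\ge R$, where $\Phi(-R)=e^{-W}$. Then Assumptions \ref{as:q}--\ref{as:w} hold with $\epsilon_0=\delta_0=0$. If the view of $k$ iterations under any $\kappa$-efficient acceptance rule is $(\epsilon,\delta)$-DP, then $\epsilon\ge c_1\epsilon_*$.
\end{thm}

\begin{cor}\label{cor}
Fix $\sigma,c,k_0>0$, $0<\alpha\le1/2$ and $\beta>1$. Let $\mu=cn^{-\alpha}$, $k=k(n)$ and $\delta=n^{-\beta}$. Consider all models and proposals satisfying Assumptions \ref{as:q} and \ref{as:d}, with public initial laws $\nu\le e^{W_n}\pi_y$. The worst-case $\epsilon$ of the penalty algorithm stays bounded as $n\to\infty$ if and only if
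\[
W_n=O(n^{2\alpha}/\log^2n).
\]
\end{cor}

\begin{proof}
Here $\epsilon_*=\Theta(1+n^{-\alpha}\sqrt{W_n}\log n)$. Apply Theorem \ref{thm:upper} for sufficiency, and Theorem \ref{thm:lower} with $W=\min\{W_n,\mu^{-2}\}$ for necessity.
\end{proof}

\paragraph{Remarks:} The constant in Theorem \ref{thm:upper} does not depend on the dimension or on the rate of convergence. Nothing is clipped, so the chain remains exact.

The condition on $W_n$ separates two natural ways of starting. With a bounded log-likelihood, a draw from the prior gives only $W=O(n)$, which is too large. On the other hand, consider a fixed exponential family with bounded natural parameter and bounded sufficient statistic. Add Laplace noise to the summed statistic and draw $\theta_0$ from the resulting posterior, as in \citet{FGWC16}. The log-ratio of that posterior to the true one is bounded by a constant times the norm of the noise. Assumption \ref{as:w} then holds with constant $\epsilon_0$, $\delta_0=n^{-\beta}$ and $W=O(\log n)$. From such a start, the orders of $\epsilon$ and $\delta$ anticipated by \citet{Y16} are correct.

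\paragraph{Proof of the main result:} Fix neighbours $y,\tilde y$. Let $P_\pi$ and $\E_\pi$ refer to the algorithm run on $y$ from $\theta_0\sim\pi_y$. Define
\[
u(\theta,\theta')=\log\frac{q_y(\theta'|\theta)}{q_{\tilde y}(\theta'|\theta)},\qquad
s(\theta,\theta')=\lambda_y(\theta,\theta')-\lambda_{\tilde y}(\theta,\theta')
=\Delta(\theta,\theta')+u(\theta',\theta)-u(\theta,\theta').
\]
If the reverse move has zero density, the proposal is rejected under both data sets, and we set $s=0$. Write $u_t,s_t,\lambda_t$ for the values of $u,s,\lambda_y$ at $(\theta_{t-1},\theta'_t)$, and put $a_t=A(\lambda_t)$.

The assumptions give no useful control of $u(\theta',\theta)$ for fixed $\theta$. The first lemma controls it along the accepted moves of a stationary run.

\begin{lem}\label{lem:rev}
Under Assumptions \ref{as:q} and \ref{as:d}, for every $k\ge1$,
\[
\E_\pi\exp\left(\frac1{96\mu^2}\sum_{t=1}^kB_ts_t^2\right)\le2^k .
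\]
\end{lem}

\begin{proof}
Fix $\theta$ and let $\theta'\sim q_y(\cdot|\theta)$. Assumption \ref{as:q}, applied to both orderings of the neighbours, gives $\E e^{xu}\le e^{x(x+1)\mu^2/2}$ for $x>0$ and for $x<-1$. For $x\in[-1,0]$, H\"older's inequality gives $\E e^{xu}\le1$. Since $\mu\le1$,
\[
\E e^{xu}\le\exp\bigl(\tfrac14+\tfrac34x^2\mu^2\bigr)\qquad\text{for all real }x.
\]
Put $x=Z/(2\mu)$ with an independent $Z\sim\N(0,1)$, and average over $Z$. This yields
\[
\E e^{u^2/(8\mu^2)}\le e^{1/4}(5/8)^{-1/2}<2.
\]
Let $w=(u^2+\Delta^2)/(16\mu^2)$. By Assumption \ref{as:d} and the Cauchy--Schwarz inequality, $\E e^{w(\theta,\theta')}\le2$.

Now consider the sums
\[
F=\sum_{t:\,\theta_t\ne\theta_{t-1}}w(\theta_{t-1},\theta_t),\qquad
F^*=\sum_{t:\,\theta_t\ne\theta_{t-1}}w(\theta_t,\theta_{t-1}).
\]
We have $F\le\sum_tw(\theta_{t-1},\theta'_t)$, so successive conditioning gives $\E_\pi e^F\le2^k$. Under $P_\pi$, the sequences $(\theta_0,\dots,\theta_k)$ and $(\theta_k,\dots,\theta_0)$ have the same law. Hence $\E_\pi e^{F^*}\le2^k$ as well. Finally, $s(\theta,\theta)=0$, and for every move that can be accepted,
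\[
s(\theta,\theta')^2\le48\mu^2\bigl(w(\theta,\theta')+w(\theta',\theta)\bigr).
\]
The exponent in the lemma is thus at most $(F+F^*)/2$, and Cauchy--Schwarz completes the proof.
\end{proof}

The second lemma shows that the cost of a test is proportional to its acceptance probability. Its proof is a short calculation, given in the Appendix.

\begin{lem}\label{lem:test}
Let $\lambda$ be real, $0<b\le\bar b$ and $|s|\le b$. Compare the penalty tests with log-ratios $\lambda$ and $\lambda-s$. In both tests, reveal the noisy ratio and the decision if $\lambda\ge0$, and only the decision if $\lambda<0$. Let $\ell$ be the log-likelihood ratio of the revealed outcome, first test against second. Then, under the first test,
\[
\E e^{\ell/b}\le\exp\bigl(C_1A(\lambda)s^2/b^2\bigr),
\]
where $C_1$ depends only on $\sigma$ and $\bar b$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $P$ be the law of the run on $y$ from $\nu_y$. Put
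\[
b=200\epsilon_*/L,\qquad\zeta=e^{-4L},\qquad\tau=\zeta/k .
\]
The hypotheses imply $\zeta\le\delta/20$ and
\begin{equation}\label{eq:b}
200\mu\le b\le200K,\qquad b^2/\mu^2\ge200^2(k/L+W),\qquad k/L\ge\max\{L,\log k\}.
\end{equation}
Call iteration $t$ \emph{regular} if $|s_t|\le b$, and \emph{irregular} otherwise. Enlarge the view by including $\hat\lambda_t$ at the regular iterations with $\lambda_t\ge0$. Since $y$ and $\tilde y$ are fixed, this selection is a fixed function of $(\theta_{t-1},\theta'_t)$, and we use the same function for both runs. It suffices to compare the enlarged views. Given $\theta_0$, their log-likelihood ratio is
\[
\Lambda=\sum_{t=1}^ku_t+\sum_{t=1}^k\ell_t,
\]
where $\ell_t$ is the contribution of test $t$, given the past and $\theta'_t$.

\emph{Step 1: two events that are rare in stationarity.} Let $E_1$ be the event $\sum_tB_ts_t^2>b^2L$. Lemma \ref{lem:rev} and \eqref{eq:b} give
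\[
P_\pi(E_1)\le2^ke^{-400(k+W)}\le e^{-W}\zeta .
\]
Let $E_2$ be the event that $a_te^{|s_t|}>\tau$ at some irregular iteration. If $|s|>b$, then $|s|\le s^2/(192\mu^2)$, and so
\[
e^{|s|}\le e^{s^2/(96\mu^2)}e^{-b^2/(192\mu^2)}.
\]
Lemma \ref{lem:rev} with $k=1$ gives $\E_\pi[a_1e^{s_1^2/(96\mu^2)}]\le2$. Stationarity, a union bound and Markov's inequality now give
\[
P_\pi(E_2)\le\frac{2k}{\tau}e^{-b^2/(192\mu^2)}\le2k^2e^{4L}e^{-200(k/L+W)}\le e^{-W}\zeta .
\]
The inequality in Assumption \ref{as:w} extends from indicators to functions with values in $[0,1]$. Therefore $P(E_1\cup E_2)\le2\zeta+\delta_0$.

\emph{Step 2: regular tests.} Let $\sum'$ denote a sum over regular iterations, and put $V=\sum'a_ts_t^2/b^2$. Lemma \ref{lem:test} with $\bar b=200K$ and successive conditioning give
\[
\E\exp\Bigl({\textstyle\sum'}\ell_t/b-C_1V\Bigr)\le1 .
\]
For $x\in[0,1]$ and a Bernoulli variable $B$ of mean $a$, we have $\E e^{-Bx}\le e^{-ax/2}$. Hence also
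\[
\E\exp\Bigl(V/2-{\textstyle\sum'}B_ts_t^2/b^2\Bigr)\le1 .
\]
With probability at least $1-2\zeta$, both exponents are at most $4L$. If in addition $E_1$ does not occur, then $V\le10L$ and
\[
{\textstyle\sum'}\ell_t\le(10C_1+4)bL=200(10C_1+4)\epsilon_* .
\]

\emph{Step 3: irregular tests.} By \eqref{eq:A}, $\log A$ is $1$-Lipschitz. Outside $E_2$, every irregular proposal therefore has acceptance probability at most $\tau$ under both data sets. The probability that any proposal with $a_t\le\tau$ is accepted is at most $k\tau=\zeta$. If none is, the irregular tests contribute at most $-k\log(1-\tau)\le2\zeta$ to $\Lambda$.

\emph{Step 4: proposals.} Assumption \ref{as:q} gives $\E\exp(x\sum_tu_t)\le\exp(kx(x+1)\mu^2/2)$ for $x>0$. So, with probability at least $1-\zeta$,
\[
\sum_tu_t\le k\mu^2/2+\mu\sqrt{8kL}\le(K/2+3)\epsilon_*,
\]
where we used $k\mu^2\le\epsilon_*^2/L\le K\epsilon_*$.

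\emph{Step 5: conclusion.} We have shown that $P(\Lambda>C\epsilon_*+2\zeta)\le6\zeta+\delta_0$. Let $P_\theta$ and $\tilde P_\theta$ be the laws of the two enlarged views given $\theta_0=\theta$. For an event $E$, put $f(\theta)=\min\{1,e^{C\epsilon_*}\tilde P_\theta(E)\}$. Then
\[
P_\theta(E,\ \Lambda\le C\epsilon_*+2\zeta)\le\min\{1,e^{C\epsilon_*+2\zeta}\tilde P_\theta(E)\}\le f(\theta)+2\zeta .
\]
Privacy of the initial draw gives $\int f\,d\nu_y\le e^{\epsilon_0}\int f\,d\nu_{\tilde y}+\delta_0$. Thus
\[
P(E)\le e^{\epsilon_0+C\epsilon_*}\int\tilde P_\theta(E)\,\nu_{\tilde y}(d\theta)+2\delta_0+8\zeta,
\]
and $8\zeta\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The proposal is a Gaussian mechanism, $\Delta=0$, and the initial law is at most $e^W\pi_y$. So the assumptions hold. We take $\delta_1$ small enough that $L\ge16$ and $\lceil L/\kappa\rceil\le L^2$, and treat the two terms of $\epsilon_*$ in turn.

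\emph{The proposals.} Put $x=\mu\sqrt k$. The statistic $-k^{-1/2}\sum_t\theta'_t$ has law $\N(xS,1)$. Let $p_S$ be the probability that it exceeds $x+\sqrt L/2$. By \eqref{eq:mills}, $p_1\ge\delta^{1/4}$ and $p_0\le e^{-x\sqrt L/2}p_1$. Also $x\sqrt L/4\ge\mu\ge\sqrt\delta$. If $\epsilon\le x\sqrt L/4$, we would obtain
\[
p_1-e^\epsilon p_0\ge\delta^{1/4}\bigl(1-e^{-\sqrt\delta}\bigr)\ge\delta^{3/4}/2>\delta .
\]
Hence $\epsilon\ge\mu\sqrt{kL}/4$. This settles the case $W<4$, in which $L\sqrt W\le\sqrt{kL}$.

\emph{The time of the first move.} Let $W\ge4$, so that $R\ge\sqrt W$ by \eqref{eq:mills}. Since $\mu\sqrt W\le K$,
\[
j:=\left\lceil\frac{\log(4/\kappa)}{\mu\sqrt W}\right\rceil\le\frac{C_2}{\mu\sqrt W},\qquad C_2=K+\log(4/\kappa).
\]
For small $c_1$ we have $j\le n$. When $S=0$, the log-ratio vanishes and each proposal is accepted with probability at least $\kappa$. When $S=j$, inequality \eqref{eq:cap} bounds the probability of leaving a point $\theta\ge R$ by
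\[
\int q_y(\theta')e^{\lambda_y(\theta,\theta')}d\theta'=\frac{q_y(\theta)}{\pi_y(\theta)}=e^{-j\mu\theta-j^2\mu^2/2}\le\kappa/4 .
\]
Consider the event that the first $t=\lceil L/\kappa\rceil$ proposals are rejected. Its probability is at most $\delta$ when $S=0$, and at least $(1-\kappa/4)^t\ge e^{-(L+1)/3}$ when $S=j$. By \eqref{eq:group},
\[
j\epsilon\ge(2L-1)/3-\log(1+j).
\]
As $j\le C_2/\mu\le C_2e^{L/2}$, the right side is at least $L/7$ when $\delta_1$ is small enough. Therefore $\epsilon\ge\mu L\sqrt W/(7C_2)$.
\end{proof}

\subsubsection{Beyond acceptance rules}

One might try to avoid the second term of $\epsilon_*$ by adding other moves or by giving up reversibility. The dependence on $\sqrt W$ survives both changes. Write $T^{\mathrm{MH}}_y$ for the MH kernel with proposal $q_y$.

\begin{prop}\label{prop:kernels}
For every $\kappa\in(0,1]$ there are $c_2,W_2>0$ for which the following holds. Let $W\ge W_2$, $\mu\le W^{-1/2}$ and $n\ge1/(c_2\mu)$. There are a finite model, with a posterior $\pi$ that does not depend on the data, and a proposal satisfying Assumptions \ref{as:q} and \ref{as:d}, with this property. If Markov kernels $T_y$ leave $\pi$ invariant and
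\[
T_y(\theta,\theta')\ge\kappa\,T_y^{\mathrm{MH}}(\theta,\theta')\qquad\text{for all $y$ and all }\theta'\ne\theta,
\]
then there is a state $\theta_0$ with $\pi(\theta_0)\ge e^{-W}$ from which a single step is not $(c_2\mu\sqrt W,c_2\mu\sqrt W)$-DP.
\end{prop}

\begin{proof}
Let $m=\lfloor e^W/2\rfloor$. States and records take values in $\{0,1,\dots,m\}$, and the likelihood is constant in $\theta$. Put $\pi(0)=\kappa/8$ and $\pi(i)=(1-\kappa/8)/m\ge e^{-W}$ for $i\ge1$. From $i\ge1$, propose $0$. From $0$, propose the index $i\ge1$ that maximises $\mu N_i/\sqrt2+Z_i$, where $N_i$ counts the records equal to $i$ and the $Z_i$ are independent standard normal variables. This is a post-processed Gaussian mechanism, so Assumption \ref{as:q} holds.

Let $\tilde y$ be the data set of zeros. Invariance gives $\sum_{i\ge1}\pi(i)T_{\tilde y}(i,0)\le\pi(0)$. Hence $T_{\tilde y}(i,0)\le\kappa/7$ for some $i\ge1$, which we take as $\theta_0$. Obtain $y$ by changing $j$ records to $i$, where $j$ is the least integer such that
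\[
x:=j\mu/\sqrt2\ge\bigl(1+\log(8/\kappa)\bigr)/\sqrt W .
\]
Then $j\le C_3/(\mu\sqrt W)$, with $C_3$ depending only on $\kappa$. For large $W$ we have $x\le1$. We also have $\E\max_lZ_l\ge\sqrt W$, because $\E\max_lZ_l\sim\sqrt{2\log m}$. A Gaussian change of measure, symmetry and Jensen's inequality give
\[
q_y(i|0)=\E\bigl[e^{xZ_i-x^2/2};\,Z_i=\max_lZ_l\bigr]=\frac1m\E e^{x\max_lZ_l-x^2/2}\ge\frac8{\kappa m}.
\]
So MH always accepts the move from $i$ to $0$ on $y$, and $T_y(i,0)\ge\kappa$. If the step from $i$ is $(\epsilon,\delta)$-DP, then \eqref{eq:group} gives $\kappa\le e^{j\epsilon}(\kappa/7+j\delta)$. This forces $j\epsilon\ge1$ or $j\delta\ge\kappa/7$, so $c_2=\kappa/(8C_3)$ suffices.
\end{proof}

This example also shows that Theorem \ref{thm:upper} cannot be obtained by composing guarantees that hold state by state. For the penalty algorithm, symmetry makes every $i\ge1$ a state of the kind described, and these states carry at least $7/8$ of the posterior mass. With $W=\mu^{-2}$, one step from any of them has a privacy cost bounded away from zero. Yet a whole run started from $\pi$ costs only $O(\mu\sqrt{kL})$ in the range of Theorem \ref{thm:upper}. The two facts are compatible because the pair of data sets that a state distinguishes depends on the state.

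\subsection{An exponential family example}

The examples above isolate the cost of the proposal by making the posterior independent of the data. We now turn to a fixed statistical model with a smooth likelihood and short steps, as in \citet{Y16}. Let $y_i\in\{0,1\}$ and
\[
p(y_i|\theta)=\frac{e^{\theta y_i}}{1+e^\theta},\qquad\theta\in[-3,3],
\]
with the uniform prior. Call $y$ \emph{balanced} if $S=\sum_iy_i$ lies between $0.4n$ and $0.6n$.

\begin{thm}\label{thm:bern}
Fix $0<\alpha\le1/2$ and $c,\sigma,k_0,\beta>0$, and let $\mu=cn^{-\alpha}$. For all large $n$ there is a proposal, with steps of length at most $\mu$ and satisfying Assumptions \ref{as:q} and \ref{as:d}, for which the following hold when $\theta_0$ is drawn from the prior.
\begin{enumerate}
\item[(a)] Let $\alpha<1/2$. There is a constant $C$ such that, on balanced data, the state of the penalty algorithm after $k\ge Cn^\alpha$ iterations is within total variation distance $o(1)$ of $\pi_y$.
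\item[(b)] Let $\alpha<1/2$. Take any acceptance rule for which $(\theta_0,\dots,\theta_k)$ is $(\epsilon,\delta)$-DP, where
\[
\epsilon+\log k\le cn^{1/2-\alpha}/10 .
\]
On balanced data, the law of $\theta_k$ is at total variation distance at least $1/6-\delta-o(1)$ from $\pi_y$.
\item[(c)] Let $\alpha=1/2$. The least $\epsilon$ for which the view of $k(n)$ iterations of the penalty algorithm is $(\epsilon,n^{-\beta})$-DP is $\Theta(\log n)$.
\end{enumerate}
\end{thm}

Parts (a) and (b) together show that, for $\alpha<1/2$, the $k(n)$ iterations in \eqref{eq:kn} cost $\epsilon=\Omega(n^{1/2-\alpha})$ even with $\delta=1/7$. Part (b) assumes no efficiency of the rule.

The proposal is designed for this purpose. It uses the gain in log-density during burn-in to steer the chain into an exponentially short interval. Moves back into that interval are so unlikely that their probability can depend strongly on one record without harming the privacy of the proposal. Detailed balance then forces the same dependence on the moves out.

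\begin{proof}
\emph{Construction.} Let $m=\lceil5/\mu\rceil$, $h=1/m$ and $\xi=h\sqrt n$. Divide $[-3,3]$ into consecutive intervals $I_1,\dots,I_{6m}$ of length $h$. For $1\le j\le m$, let $U_j$ be the rightmost subinterval of $I_{m+j}$ of length $he^{-nhj/16}$, and remove it from $I_{m+j}$. The resulting $7m$ \emph{cells} partition $\Theta$. Arrange them in two paths,
\[
I_1,\dots,I_m,U_1,\dots,U_m\qquad\text{and}\qquad I_{m+1},\dots,I_{6m}.
\]
The first path lies in $[-3,-1]$ and contains $[-3,-2]$. Join its last cell $G=U_m$, of length $he^{-n/16}$, to the two \emph{exits} $X_0=I_{2m+1}$ and $X_1=I_{2m+2}$.

A proposal from a cell $I$ first chooses a cell $J$, with probability $r_y(I,J)$, and then draws $\theta'$ from $\pi_y$ conditioned on $J$. Unless $I$ is an exit, each adjacent cell is chosen with probability $1/4$, and $I$ itself with the remaining probability. From $X_i$, we choose $G$ with probability
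\[
g_i(y)=\frac{\pi_y(G)}{4\pi_y(X_i)}\times
\begin{cases}1&\text{if }S\equiv i\pmod2,\\ e^{-\xi}&\text{otherwise.}\end{cases}
\]
If $G$ is not chosen, we apply the preceding rule within the second path. Call $X_i$ \emph{open} if $S\equiv i\pmod2$, and \emph{closed} otherwise. For $\theta\in I$ and $\theta'\in J$,
\begin{equation}\label{eq:cells}
\lambda_y(\theta,\theta')=\log\frac{\pi_y(J)r_y(J,I)}{\pi_y(I)r_y(I,J)} .
\end{equation}
Thus the log-ratio is $0$ from $G$ to the open exit and $-\xi$ from $G$ to the closed exit. Under the penalty algorithm the sequence of cells is itself a Markov chain.

\emph{Privacy of the proposal.} Steps have length at most $3h\le\mu$, and $|\Delta|\le|\theta'-\theta|$. This gives Assumption \ref{as:d}. Changing a record tilts the posterior by $e^{\pm\theta}$, so the draw within a given cell is $(h,0)$-DP. For the same reason, $\log g_i$ has sensitivity at most $\xi+3h$.

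The log-posterior is $n$-Lipschitz for every $y$. For large $n$, therefore,
\[
g_i(y)\le e^{-n/16+3nh}\le e^{-n/17},\qquad z_i(y):=-\Phi^{-1}(g_i(y))\ge\sqrt n/3 .
\]
By \eqref{eq:mills}, $z_i$ has sensitivity at most $3(\xi+3h)/\sqrt n\le4h$. The choice of $G$ can be made by testing whether $z_i(y)+Z<0$, with $Z\sim\N(0,1)$. This is a post-processed Gaussian mechanism. All other choices of cell ignore the data. The proposal is therefore $(16h^2+h^2)/2$-zCDP, which gives Assumption \ref{as:q}.

\emph{The first path.} Let $y$ be balanced. On $[-3,-1]$, the derivative of the log-posterior is at least $n(0.4-1/(1+e))\ge n/8$. Shifting a set to the right by $h$ within this interval multiplies its mass by at least $e^{nh/8}$. With $U_0=I_m$, the set $U_{j+1}-h$ is the rightmost fraction $e^{-nh/16}$ of $U_j$, so it carries at least that fraction of the mass of $U_j$. Consequently, the masses grow by a factor of at least $e^{nh/16}$ at every step of the first path.

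Until it reaches $G$, the penalty chain on this path thus advances with probability at least $A(0)/4$ and retreats with probability $o(1)$. The expected time to reach $G$ is $O(m)$.

\emph{Part (a).} The posterior mode lies in $[-1/2,1/2]$. Let $I_*$ be a cell containing it. The second derivative of the log-posterior lies between two negative multiples of $n$, and $nh^2\to\infty$. So $\pi_y(I_*)$ is bounded away from zero.

Let $J\ne I_*$ be on the second path, and let $J'$ be its neighbour farther from $I_*$. Shifting $J'$ by $h$ towards the mode places it inside $J$ and increases the log-density by at least a constant times $nh^2$. Hence $\pi_y(J')/\pi_y(J)=o(1)$, uniformly in $J$ and in balanced $y$.

Delete the edge between $G$ and the closed exit, and let $D$ be the distance to $I_*$ in the remaining tree. Consider a cell other than $I_*$. By \eqref{eq:cells}, the mass ratios above and $g_i=o(1)$, the chain decreases $D$ with probability bounded away from zero. It increases $D$, by at most two, with probability $o(1)$. If $Q$ is the kernel of the cell chain and $H=2^D$, then for a constant $\rho<1$,
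\[
QH\le\rho H\ \text{ off }I_*,\qquad QH(I_*)\le2,\qquad Q(I_*,I_*)\ge1/2 .
\]
By Theorem 1.1 of \citet{B05}, these three conditions bound the total variation distance to stationarity after $k$ steps from $I$ by $C'H(I)\gamma^k$, where $C'$ and $\gamma<1$ depend only on $\rho$. Since $H\le2^{7m}$, the distance is $o(1)$ for $k\ge Cn^\alpha$.

Each iteration accepts a proposal within the current cell with probability at least $A(0)/4$. Once any proposal has been accepted, the law of the state given the cells and decisions is the posterior conditioned on the current cell. This proves (a).

\emph{Part (b).} Let $E_i$ be the event that the chain moves from $G$ to $X_i$ within $k$ iterations. If $X_i$ is closed, \eqref{eq:cap} gives $P_y(E_i)\le ke^{-\xi}$. If it is open, then it is closed for a neighbouring data set, and privacy gives $P_y(E_i)\le e^\epsilon ke^{-\xi}+\delta$. As $\xi\sim cn^{1/2-\alpha}/5$,
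\[
P_y(E_0\cup E_1)\le(1+e^\epsilon)ke^{-\xi}+\delta=\delta+o(1).
\]
With probability $1/6$ the chain starts in $[-3,-2]$. It then stays in $[-3,-1]$ unless $E_0\cup E_1$ occurs. On balanced data $\pi_y([-3,-1])=o(1)$, which proves (b).

\emph{Part (c).} The prior satisfies Assumption \ref{as:w} with $W=6n$ and $\epsilon_0=\delta_0=0$. So Theorem \ref{thm:upper} gives $\epsilon=O(\log n)$.

For the converse, take balanced neighbours $y,\tilde y$ with odd and even sums respectively. Let $E$ be the event that the chain first reaches $G$ by time $k(n)/2$, and that the next $t\le k(n)/2$ proposals all lie in $X_0$ and are rejected. Since $m=o(k(n))$, the chain reaches $G$ in time with probability at least $1/7$. The strong Markov property gives
\[
P_y(E)\ge\frac17\left(\frac{1-A(-\xi)}4\right)^t,\qquad
P_{\tilde y}(E)\le\left(\frac{1-A(0)}4\right)^t .
\]
Choose $t=\lfloor c'\log n\rfloor$ with $c'>0$ so small that $P_y(E)\ge2n^{-\beta}$. Then $(\epsilon,n^{-\beta})$-DP requires
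\[
e^\epsilon\ge\frac1{14}\left(\frac{1-A(-\xi)}{1-A(0)}\right)^t .
\]
Here $\xi\to c/5$ and $A$ is strictly increasing, so $\epsilon=\Omega(\log n)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A private proposal does not by itself make the penalty algorithm private. Within the range of Theorems \ref{thm:upper} and \ref{thm:lower}, the worst-case cost has an additional term of order $\mu\sqrt W\log(1/\delta)$, which depends on the initial law and which no efficient acceptance rule removes. The extension anticipated by \citet{Y16} holds, up to constants, if the noisy ratio is withheld and the start is warm enough. It can fail from the prior throughout the range $\alpha\le1/2$.

Three questions remain. We have not optimised the constant in Theorem \ref{thm:upper}, and practical accounting would need a much smaller one. For general invariant kernels, Proposition \ref{prop:kernels} lacks the factor $\log(1/\delta)$ of Theorem \ref{thm:lower}, and we do not know how much of it is necessary. Finally, our upper bound assumes that one trusted party runs the test, so it does not cover protocols in which several data owners publish their noisy contributions.

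\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Suppose first that $\lambda\ge0$. Given the noisy ratio, the decision has the same law in both tests. Hence $\ell\sim\N(s^2/(2\sigma^2),s^2/\sigma^2)$, and
\[
\log\E e^{\ell/b}=\frac{(1+b)s^2}{2\sigma^2b^2}\le\frac{1+\bar b}{2\sigma^2A(0)}\cdot\frac{A(\lambda)s^2}{b^2}.
\]

Now suppose that $\lambda<0$, so that both log-ratios are at most $\bar b$. Let $v=\log(A/(1-A))$. By \eqref{eq:A}, $0<v'\le M$ on $(-\infty,\bar b]$, where $M=1/(1-A(\bar b))$. Put $x=v(\lambda)$ and $z=v(\lambda)-v(\lambda-s)$, so that $|z|\le M|s|\le Mb$. With $\psi(x)=\log(1+e^x)$ and $B$ the decision, we have $\ell=zB-\psi(x)+\psi(x-z)$. Therefore
\[
\log\E e^{\ell/b}=\psi(x+z/b)-\psi(x)+\frac{\psi(x-z)-\psi(x)}b .
\]
In the Taylor expansion at $x$, the first-order terms cancel. Since $|(\log\psi'')'|\le1$ and $\psi''(x)\le A(\lambda)$, we have $\psi''(x+t)\le e^{|t|}A(\lambda)$ for all $t$. It follows that
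\[
\log\E e^{\ell/b}\le\frac{A(\lambda)z^2}{2b^2}\bigl(e^M+be^{Mb}\bigr)
\le\frac{M^2\bigl(e^M+\bar be^{M\bar b}\bigr)}2\cdot\frac{A(\lambda)s^2}{b^2}.\qedhere
\]
\end{proof}

\end{document}
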